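\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Response Surfaces and Lower Bounds for Tuning a Parametric Cost Function Approximation with a Single Battery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:} A deterministic lookahead for energy storage can be tuned by multiplying its wind forecasts by a table of parameters, one for each lead time. We determine which objective functions this produces in the single-battery model of Ghadimi, Perkins and Powell, with multipliers in $[0,2]$, positive prices, finitely many sample paths and no ties in the storage decision. Up to an additive constant, they are exactly the continuous piecewise linear functions of the first $H-1$ multipliers, where $H\ge3$ is the lookahead horizon. Every such function occurs with unbiased forecasts and only $2H+4$ periods. We then prove worst-case lower bounds for tuning. Even with perfect forecasts, a search that observes total costs and their gradients needs $e^{\Omega(H)}$ simulations to improve on the untuned policy at all, on instances where a fixed relative improvement is available. If the data are given explicitly and $H$ is part of the input, finding an improvement is NP-hard. The latter holds both for perfect forecasts with a truncated lookahead and for unbiased forecasts with a lookahead over the entire horizon.

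\section{Introduction}
Storage systems are often operated by solving a deterministic linear program each time the forecasts are updated. \citet{GPP} propose to place parameters in the constraints of this program and to tune them in a simulator. They call the resulting policy a {\it parametric cost function approximation} (CFA). Their application has one battery, a wind farm and a grid connection. The forecast of wind $\tau$ periods ahead is multiplied by a parameter $\theta_\tau$, and the lookup table $\theta$ is chosen to minimize the expected cost $F(\theta)$, also called the response surface.

That paper describes a piecewise linear structure of $F$ (its Lemmas 4.2 and 4.3). It shows that the untuned table is optimal when information is perfect and the lookahead spans the horizon (Lemma 4.4), and it gives a rate of convergence to stationarity for a smoothed objective (Theorem 4.1). Its experiments suggest that more could be true. The search beats the untuned policy from different starting points, and most of the plotted slices of $F$ look unimodal. Since the model has only one scalar inventory, it is natural to hope for some structure that explains these observations and leads to a global guarantee. We show that the model itself supplies no such structure.

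The companion papers of \citet{PP17}, \citet{PG22} and \citet{GP22} develop the same approach. The last two point out that the objective can be nonconvex, and the last gives another method for finding stationary points. We are not aware of a published description of the possible response surfaces, or of a lower bound for tuning, in this model. \citet{Prat} study how long a storage lookahead must be to reproduce optimal decisions, without tuning the forecasts.

The closest representation result that we know is due to \citet{HGL}, who obtain every continuous piecewise affine function from the solution of a parametric linear program. There the program is designed for the function. Here it is a prescribed storage model, its size does not depend on the function, and the forecasts must be unbiased. Fitting forecasts to a decision loss is also known to be difficult in general, since it includes classification with the zero-one loss \citep{EG}. Our proofs use the representation theorem of \citet{WS} and the hardness of approximating maximum cuts \citep{Has}. They also use two familiar ways of hiding an optimum: in a small cell \citep{NY}, and behind a random threshold \citep[see, e.g.,][]{SF,DYM}. What is new is that one battery, run by a rolling lookahead, produces these functions exactly.

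We obtain three results, all for multipliers in $[0,2]$. First, we characterize the response surfaces. For each lookahead horizon $H\ge3$, we give one battery and one price curve over $2H+4$ periods. By changing only the wind process, and keeping its forecasts unbiased, we obtain every continuous piecewise linear function of $\theta_1,\ldots,\theta_{H-1}$, up to a positive factor and an additive constant. Conversely, with positive prices, finitely many sample paths and no ties in the storage decision, no other function occurs. For $H\ge5$ and longer horizons, even perfect forecasts produce every such function on the tables whose average entry is at most one.

Second, we bound the number of simulations needed by any search that observes total costs and their gradients. On deterministic instances with $5(H+1)$ periods, finding any improvement takes $e^{\Omega(H)}$ simulations, although a relative improvement independent of $H$ is available. With $O(H^2)$ periods, the exponent $H-1$ in the complexity of grid search cannot be reduced.

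Finally, we show that access to the data does not remove the difficulty when $H$ is part of the input. It is NP-hard to tell whether the untuned table is optimal or can be improved by a fixed fraction. This holds if either one of the two hypotheses of Lemma 4.4 of \citet{GPP} is dropped while the other is kept.

Section 2 states the model. Section 3 constructs the response surfaces, first with unbiased and then with perfect forecasts. Section 4 proves the lower bounds, and Section 5 discusses their scope.

\section{Storage Model and Lookahead Policy}
We use the model in Section 5 of \citet{GPP}. In period $t=0,\ldots,T$, the battery holds $R_t$, the wind supplies $E_t$ and the demand is $D_t$. The decisions are nonnegative flows between wind ($w$), grid ($g$), battery ($r$) and demand ($d$), subject to
\begin{gather*}
y_t:=x^{wd}_t+\beta^dx^{rd}_t+x^{gd}_t\le D_t,\qquad x^{wr}_t+x^{wd}_t\le E_t,\qquad x^{rd}_t+x^{rg}_t\le\min\{R_t,\gamma^d\},\\
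x^{wr}_t+x^{gr}_t\le\gamma^c,\qquad x^{wr}_t+x^{gr}_t-x^{rd}_t-x^{rg}_t\le R^{\max}-R_t.
\end{gather*}
The efficiencies $\beta^c,\beta^d\in(0,1)$ are arbitrary and fixed throughout. The transition and the cost are
\begin{align*}
R_{t+1}&=R_t+\beta^c(x^{wr}_t+x^{gr}_t)-x^{rd}_t-x^{rg}_t,\\
C_t&=C^P(D_t-y_t)-P^m_ty_t-P^g_t(\beta^dx^{rg}_t-x^{gr}_t-x^{gd}_t),
\end{align*}
where $C^P$ is a shortage penalty, $P^m_t$ is the market price and $P^g_t$ is the grid price. We assume that there are finitely many sample paths, and that grid prices and their forecasts are positive.

At time $t$, the policy minimizes the forecast cost over the {\it window} $t,\ldots,\min\{t+H,T\}$ and implements the first decision of the resulting {\it plan}. It uses the observed wind in period $t$, and $\theta_\tau f^E_{t,t+\tau}$ in period $t+\tau$, where $f^E_{t,t+\tau}$ is the current forecast. The forecasts are {\it unbiased} if $f^E_{t,t'}=\E[E_{t'}\mid\mathcal F_t]$ for a filtration to which the wind is adapted, as in the martingale model of \citet{HJ}. Our instances with {\it perfect} forecasts are deterministic and have $f^E_{t,t'}=E_{t'}$.

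Note that $\theta_H$ has no effect. Charging is useless in the last period of a window. Moreover, a flow $x^{rd}$ can be replaced, at equal cost, by selling it and buying $\beta^dx^{rd}$ for the demand. The last period therefore separates into a battery problem and a demand problem, and its wind enters only the latter. Hence, we set $\theta_H=0$ and write
\[
d=H-1,\qquad \Theta=[0,2]^d,\qquad F(\theta)=\E\sum_{t=0}^TC_t,\qquad
\Delta F(\theta)=\frac{F(\one)-F(\theta)}{|F(\one)|}.
\]
Here $\one$ is the untuned table and $\Delta F$ is the policy improvement used by \citet{GPP}. If forecasts are perfect and the first window reaches period $T$, then $\one$ is optimal. This is how we read their Lemma 4.4; in the present indexing, the horizon condition is $H\ge T$.

We call an instance {\it regular} if, for every $\theta\in\Theta$ and at every state reached under $\theta$, all optimal plans give the same $R_{t+1}$. They then give the same $C_t$ as well, so $F$ does not depend on how ties are broken. All instances that we construct are regular. Piecewise linear functions always have finitely many affine pieces.

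\begin{proposition}\label{prop:pl}
The response surface of a regular instance is continuous and piecewise linear on $\Theta$.
\end{proposition}
\begin{proof}
Fix a sample path and suppose that $R_t$ is continuous and piecewise linear in $\theta$, as it is for $t=0$. The same then holds for the right hand side and the optimal value of the lookahead at time $t$. Hence, the pairs consisting of a table and an optimal plan form a finite union of polytopes. By regularity, their image in the coordinates $(\theta,R_{t+1},C_t)$ is the graph of a function of $\theta$. This graph is again a finite union of polytopes, so the function is continuous and piecewise linear. The result follows by induction and by averaging over the sample paths.
\end{proof}

\section{The Response Surfaces of the CFA model}
In this section, we prove the converse of Proposition~\ref{prop:pl}.

\subsection{Basic Idea}
When energy is cheap, the lookahead buys up to a level that is affine in $\theta$. If prices keep rising slowly, it also keeps postponing the sale of any surplus. After several purchases, the battery thus records a maximum of affine functions. We then arrange for this quantity to be sold at a gain or at a loss. Such signed maxima are enough, by the following theorem of \citet{WS}: every continuous piecewise linear function on $\bbr^d$ can be written as
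\begin{equation}\label{eq:ws}
g(\theta)=\sum_{i=1}^n\sigma_i\max_{1\le j\le d+1}\{c_{ij}+a_{ij}\cdot\theta\}
\end{equation}
with $\sigma_i,c_{ij}\in\bbr$ and $a_{ij}\in\bbr^d$. This also applies to functions on $\Theta$, which we extend by composing them with the projection onto $\Theta$.

All our instances have known deterministic prices, zero demand, $R_0=0$, $\gamma^d=1$ and $\gamma^c=R^{\max}=5/\beta^c$. Put
\[
\beta=\beta^c\beta^d,\qquad p_t=P^g_t/\beta^c,\qquad e_t=\beta^cE_t,\qquad f_{t,t'}=\beta^cf^E_{t,t'},
\]
with $f_{t,t'}=0$ for $t'>T$. From now on, prices and wind are given in these units. The stored wind $w_t=\beta^cx^{wr}_t$, the purchase $u_t=\beta^cx^{gr}_t$ and the sale $s_t=x^{rg}_t$ are nonnegative and satisfy
\begin{equation}\label{eq:reduced}
w_t\le e_t,\qquad s_t\le\min\{R_t,1\},\qquad R_{t+1}=R_t+w_t+u_t-s_t,\qquad C_t=p_t(u_t-\beta s_t).
\end{equation}
A {\it trade} is a pair of periods $t'<t''$ with $\beta p_{t''}\ge p_{t'}$. The energy that the lookahead at time $t$ can use for free is
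\[
K_t=R_t+e_t+\sum_{\tau=1}^d\theta_\tau f_{t,t+\tau}.
\]

\begin{lemma}\label{lem:plan}
Assume that $K_t<4$ and that the window at time $t$ contains at most one trade. Then the constraints involving $\gamma^c$ and $R^{\max}$ can be omitted, and every optimal plan has the following properties.
\begin{itemize}
\item[a)] It buys nothing outside the first period of the trade. If the trade is $(t,t^*)$, $\beta p_{t^*}>p_t$, and the lookahead has no wind from $t^*$ on, then $u_t=(1-K_t)^+$.
\item[b)] Suppose that, for some $t''$ in the window, the number of periods in $(t,t'']$ with price above $p_t$ exceeds the sum of $R_t$ and the planned inflows before $t''$. Then $w_t=e_t$ and $s_t=0$.
\item[c)] If $p_t$ exceeds all later prices in the window, then $s_t=\min\{R_t,1\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Omit the two constraints. By \eqref{eq:reduced}, a plan then amounts to assigning the initial stock and the inflows to periods of sale, possibly leaving some energy unsold. Each period can sell one unit, and an inflow can be sold only after the period in which it arrives. Purchased energy that is not assigned along a trade can be removed with a strict gain. This proves the first claim in a), and shows that an optimal plan buys at most one unit. Every optimal plan therefore handles less than five units and satisfies the omitted constraints. Hence, the two programs have the same optimal plans.

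Consider the second claim in a). If $u_t<1-K_t$, the sale at $t^*$ is below one, and it pays to buy more. If $u_t>(1-K_t)^+$, at most $1-u_t<K_t$ units of free energy are sold at $t^*$. The remaining free energy earns less than $p_t$ per unit, as there is no other trade. It then pays to substitute some of it for purchased energy.

In b), one of the periods with a higher price sells less than one unit. If $s_t>0$ or $w_t<e_t$, we gain by sending a little of the energy concerned to that period. In c), if $s_t<\min\{R_t,1\}$, some initial stock is sold later or not at all, and we gain by selling a little of it now.
\end{proof}

\subsection{Unbiased forecasts}
Two difficulties remain. Purchases at different prices leave unwanted partial maxima in the cost, and unbiased forecasts cannot follow a prescribed path with certainty. We remove both with a random supply of wind near the end of the horizon. Its distribution depends on the history, which lets us choose the resale value of the stock separately on each branch.

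\begin{theorem}\label{thm:universal}
Let $H\ge3$ and $T=2H+3$. There is a price curve, depending only on $H$ and the efficiencies, with the following property. For every continuous piecewise linear $g$ on $\Theta$, there is a wind process with finitely many sample paths and unbiased forecasts for which the instance is regular and
\[
F(\theta)=\kappa g(\theta)+\kappa_0\qquad\forall\theta\in\Theta,
\]
for some constants $\kappa>0$ and $\kappa_0$.
\end{theorem}
\begin{proof}
{\it Prices.} Let $\delta=(1-\beta)/(128H)$ and set
\[
p_t=\begin{cases}
(1+\beta)/2,& t=0\text{ or }t=2H+1,\\
\beta\bigl(1+(t+H-\tfrac12)\delta\bigr),&1\le t\le H,\\
1+t\delta,&\text{otherwise.}
\end{cases}
\]
Since $\beta(1+T\delta)<(1+\beta)/2$, a trade $(t',t'')$ must have $1\le t'\le H$. It must then have $p_{t''}\ge1+(t'+H-\frac12)\delta$, and so $t''\ge t'+H$. Thus, the window at time $t\in\{1,\ldots,H\}$ contains only the trade $(t,t+H)$, which is strictly profitable. The other windows contain none.

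{\it Wind.} Let $q=1/(4H)$, $\zeta=1/(64H)$ and $\nu=q\zeta$. For $2\le t\le2H-1$, the wind is
\[
e_t=\zeta\xi_t+v_{t,t}.
\]
The $\xi_t$ are independent Bernoulli variables with mean $q$, and $\xi_t$ is revealed at time $t$. The vectors $v_t=(v_{t,r})_{r=2}^{2H-1}$ form a martingale that is independent of the $\xi_t$ and is specified at the end of the proof. Its entries lie in $[0,\nu]$, its entry $r$ does not change after time $r$, and it is constant from time $H$ on. Let $\chi$ denote the random choices that generate it. Let $J$ be the largest $j\in\{1,\ldots,H\}$ such that $\xi_t=0$ for all $2\le t\le j$.

Given the past, $e_{2H+1}$ equals $5/4$ with probability $\pi(\chi,J)\in[0,1/8]$, and $1/4$ otherwise. Its value is revealed at time $2H+1$. There is no other wind. We define all forecasts as conditional expectations, so they are unbiased.

{\it Decisions.} The wind in periods $2,\ldots,2H-1$ totals at most $1/16$. Its forecasts contribute at most $4d\nu<\zeta$ to any $K_t$, and the forecast of $e_{2H+1}$ contributes at most $3/4$. We claim that, through period $2H$, the policy stores all wind and sells nothing, and that its cumulative purchases satisfy $Q_0=0$ and
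\begin{equation}\label{eq:Q}
Q_t=\max\Bigl\{Q_{t-1},\ 1-\sum_{r\le t}e_r-\sum_{\tau=1}^d\theta_\tau f_{t,t+\tau}\Bigr\},\qquad 1\le t\le H,
\end{equation}
with no purchases afterwards. Nothing happens in period $0$. If the claim holds before period $t$, Lemma~\ref{lem:plan}.a gives the purchase at $t$, and cumulative purchases remain at most one. The plan then handles at most $1+1/16+\zeta+3/4<2$ units. For $1\le t\le2H$, the window has at least two later periods with higher prices, because $H\ge3$. Lemma~\ref{lem:plan}.b completes the induction.

By \eqref{eq:Q}, the stock is at least $1-\zeta$ from period $2$ through the start of period $2H+1$. Hence, purchases stop as soon as some $\xi_t$ equals one. It follows that $Q_t=M_{\min\{t,J\}}$, where
\begin{equation}\label{eq:M}
M_j(\theta)=\max_{1\le t\le j}\Bigl\{1-\sum_{r=2}^tv_{t,r}-\sum_{\tau=1}^d\theta_\tau(\nu+v_{t,t+\tau})\Bigr\}
\end{equation}
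depends on the sample path only through $\chi$. Summation by parts shows that the purchases cost $p_JM_J-\beta\delta\sum_{j<J}M_j$.

In the last three periods, the lookahead has no future wind and solves the remaining problem exactly. It fills period $2H+3$ first, then $2H+2$, and then $2H+1$. The stock $R_{2H+1}$ lies in $[1-\zeta,17/16]$ and differs from $M_J$ by a quantity independent of $\theta$. Thus, $R_{2H+1}+e_{2H+1}$ lies in $(1,2)$ if $e_{2H+1}=1/4$, and in $(2,3)$ if $e_{2H+1}=5/4$. The marginal unit is sold in period $2H+2$ in the first case. In the second case, it is sold from stock in period $2H+1$. All decisions are unique, so the instance is regular. Given $(\chi,J)$, the expected revenue is a constant plus $V(\pi)M_J$, where
\[
V(\pi)=\beta\bigl[(1-\pi)p_{2H+2}+\pi p_{2H+1}\bigr].
\]

{\it Cancellation.} By the choice of $\delta$, the range of $V$ on $[0,1/8]$ contains the interval $[\beta(1-4H\delta),\ \beta(1+(2H+2)\delta)]$. For any function $h$ with $|h(\chi)|\le\beta\delta$, we can therefore choose $\pi$ so that
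\[
V(\pi(\chi,j))=p_j-(4H-1)\beta\delta\quad(j<H),\qquad V(\pi(\chi,H))=p_H-h(\chi).
\]
For $j<H$, the coefficient of $M_j$ in the expected cost given $\chi$ is
\[
(4H-1)\beta\delta\,\bbp(J=j)-\beta\delta\,\bbp(J>j)=0,
\]
because $\bbp(J>j)/\bbp(J=j)=(1-q)/q=4H-1$. Consequently,
\begin{equation}\label{eq:F}
F(\theta)=\text{constant}+(1-q)^{H-1}\,\E[h(\chi)M_H(\theta)].
\end{equation}

{\it The martingale.} Write $g$ as in \eqref{eq:ws}, recalling that $d+1=H$. We order each maximum so that $c_{i1}\ge\cdots\ge c_{iH}$. By adding a maximum of zero functions, we may assume that $\sum_i\sigma_i=0$. For $1\le j\le H$, define a vector $\phi^i_j$ with entries
\[
\phi^i_{j,r}=\begin{cases}
\eta(c_{i,r-1}-c_{ir}),&2\le r\le j,\\
\nu/2-\eta\,(a_{ij})_{r-j},&j<r\le j+d,\\
\nu/2,&j+d<r\le2H-1.
\end{cases}
\]
Take $\eta>0$ so small that the entries with $r\le j$ lie in $[0,\nu]$ and the others lie in $[\nu/4,3\nu/4]$.

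At time $1$, draw $i$ uniformly and set $v_1=\phi^i_1$, with $v_0=\E v_1$. From $\phi^i_j$, where $j<H$, the process advances to $\phi^i_{j+1}$ with probability $1/4$. Otherwise, it moves to $\phi^i_j-\frac13(\phi^i_{j+1}-\phi^i_j)$ and stays there. Each step has mean zero, preserves the entries $r\le j$, and keeps all entries in $[0,\nu]$, as required.

The event that $i$ is drawn and the process always advances has probability $4^{1-H}/n$. On this event, \eqref{eq:M} becomes
\[
M_H(\theta)=1-\eta c_{i1}-\frac{3\nu}{2}\sum_{\tau=1}^d\theta_\tau+\eta\max_{1\le j\le H}\{c_{ij}+a_{ij}\cdot\theta\}.
\]
Set $h(\chi)=\beta\delta\sigma_i/(1+\max_k|\sigma_k|)$ on this event, and $h(\chi)=0$ outside these $n$ events. In \eqref{eq:F}, the terms in $\sum_\tau\theta_\tau$ cancel since $\sum_i\sigma_i=0$. What remains is a constant plus a positive multiple of $g$.
\end{proof}

\begin{corollary}\label{cor:exact}
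Let $H\ge3$ and $T=2H+3$. Up to additive constants, the response surfaces of regular instances with unbiased forecasts are exactly the continuous piecewise linear functions on $\Theta$.
\end{corollary}
\begin{proof}
Dividing all prices in Theorem~\ref{thm:universal} by $\kappa$ leaves the decisions unchanged and divides $F$ by $\kappa$. The other inclusion is Proposition~\ref{prop:pl}.
\end{proof}

For the value $H=23$ used in the experiments of \citet{GPP}, fifty periods are thus enough to produce any finite number of strict local minima, with arbitrarily assigned locations and relative depths. By restricting $F$ to the diagonal of $\Theta$, we also see that a single multiplier for all lead times can produce any continuous piecewise linear function on $[0,2]$, up to a constant.

\subsection{Perfect forecasts}
The factor $\kappa$ in Theorem~\ref{thm:universal} can be exponentially small in $H$, and the cancellation holds only in expectation. For the lower bounds, we use a deterministic construction in which the scale is controlled. Put
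\[
z=\one-\theta\in[-1,1]^d,\qquad \mu=(1-\beta)/3.
\]
A {\it hinge of order $m$} is a function
\[
M(z)=\max\{0,\ a_1\cdot z-b_1,\ \ldots,\ a_m\cdot z-b_m\},\qquad a_j\ge0,\quad 0\le b_1\le\cdots\le b_m.
\]
It is {\it small} if $\|a_j\|_1\le1/8$ and $b_j\le1/8$ for all $j$.

We divide time into {\it days} with hours $0,\ldots,H$. Given a small hinge and a value $\rho\in\{1+\mu,1-2\mu\}$, an {\it episode} consists of $m$ working days and one closing day. On working day $j$, the wind is $1-\|a_j\|_1+b_j-b_{j-1}$ in hour $0$, where $b_0=0$, and $(a_j)_\tau$ in hour $\tau=1,\ldots,d$. There is no other wind.

On each working day, the price is $1$ in hour $0$ and $(1+\mu)/\beta$ in hour $H$. The last price of the closing day is $\rho/\beta$. All remaining prices increase strictly through the episode and lie in the open interval $(1+\mu,(1-2\mu)/\beta)$, which is nonempty because $(2+\beta)\mu<1-\beta$. We speak of a {\it gain episode} if $\rho=1+\mu$ and a {\it loss episode} otherwise.

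\begin{lemma}\label{lem:episode}
Let $H\ge5$. Any concatenation of episodes with perfect forecasts is regular. For every $\theta\in\Theta$, each episode starts and ends with an empty battery and costs
\begin{equation}\label{eq:episode}
(1-\rho)M(z)-m(1+\mu)-\rho b_m.
\end{equation}
In particular, a gain episode contributes $-\mu M(z)$ to $F(\theta)-F(\one)$, and a loss episode contributes $2\mu M(z)$.
\end{lemma}
\begin{proof}
A trade must start at price $1$ and end at price $(1+\mu)/\beta$. Hence, a window contains a trade only if it coincides with a working day, and it then contains exactly one.

Let $M_j$ be the hinge formed from the first $j$ terms of $M$, with $M_0=0$. Note that $0\le M_j\le1/8$. Suppose that working day $j$ starts with stock $b_{j-1}+M_{j-1}$. By Lemma~\ref{lem:plan}.a, the only purchase of the day is made in hour $0$ and equals
\[
(a_j\cdot z-b_j-M_{j-1})^+=M_j-M_{j-1}.
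\]
The initial stock, this purchase and the actual wind of the day add up to $1+b_j+M_j\le5/4$. The multipliers inflate the remaining wind of the day by at most $1/8$, and the next day contributes at most $2\cdot9/8$. Every plan made on this day therefore has at most $29/8<4$ units available.

In hours $0,\ldots,H-1$, at least $H-1\ge4$ later periods in the window have a higher price. By Lemma~\ref{lem:plan}.b, all wind is stored and nothing is sold. In hour $H$, the current price is strictly the highest in the window, so one unit is sold by Lemma~\ref{lem:plan}.c. The next day starts with stock $b_j+M_j$, which completes the induction over working days.

The closing day starts with stock $b_m+M\le1/4$ and has no inflow. Lemma~\ref{lem:plan}.b, with $t''$ the last hour of that day, shows that the stock is held until then. At that hour, the window does not yet reach hour $H$ of the next episode's first day, so all stock is sold by Lemma~\ref{lem:plan}.c. The purchases cost $M$ in total, and the sales earn $m(1+\mu)+\rho(b_m+M)$. This gives \eqref{eq:episode}. The last statement follows from $M(0)=0$.
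\end{proof}

\begin{theorem}\label{thm:perfect}
Let $H\ge5$ and let $g$ be continuous and piecewise linear on $\Theta$. There is a regular instance with perfect forecasts, whose horizon $T$ depends on $g$, such that
\[
F(\theta)-F(\one)=g(\theta)-g(\one)\qquad\text{for all }\theta\in\Theta\text{ with }\sum_{\tau=1}^d\theta_\tau\le d.
\]
\end{theorem}
\begin{proof}
By grouping the terms of \eqref{eq:ws} by sign, write $g(\one-z)-g(\one)=U(z)-W(z)$, where $U$ and $W$ are maxima of finitely many affine functions and $U(0)=W(0)=0$. Add the same large multiple of $\|z\|_\infty$ to both, making them nonnegative. Then add the same large multiple of $\one\cdot z$, making all slopes nonnegative. Both functions still vanish at $0$, so their positive parts $U^+$ and $W^+$ are hinges. These agree with $U$ and $W$ where $\one\cdot z\ge0$. For a large integer $n$, apply Lemma~\ref{lem:episode} to $n$ loss episodes for $U^+/(2\mu n)$ and $n$ gain episodes for $W^+/(\mu n)$.
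\end{proof}

\section{Lower bounds for optimizing the parameters}
We first consider methods that treat the simulator as a black box, and then algorithms that can read the data.

\subsection{Simulation-based search}
A {\it search method} chooses $N$ tables in $\Theta$, adaptively and possibly at random. For each one, it observes the simulated total cost and, where it exists, its gradient. It then returns a table in $\Theta$. This includes the stochastic gradient, numerical gradient and gradient-free methods of \citet{GPP}, with any stepsizes, smoothing parameters and batch sizes, provided that tables are projected onto $\Theta$ before use. The instances below are deterministic, so the observations are exact.

\begin{theorem}\label{thm:search}
Let $H\ge5$. There are finite families of regular instances with perfect forecasts that have the following properties.
\begin{itemize}
\item[a)] Each instance has $5(H+1)$ periods and $\max_\Theta\Delta F\ge(1-\beta)/400$. For every search method, there is an instance on which it returns a table with $\Delta F>0$ with probability at most $2(N+1)e^{-d/32}$.
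\item[b)] Let $L_0=\mu/(8H)$ and $0<\epsilon\le L_0/4$. Each instance has $(4H+1)(H+1)$ periods, and $F$ is $L_0$-Lipschitz in the maximum norm. A search method that returns an $\epsilon$-optimal table with probability at least $1/2$ on every instance needs
\[
N+1\ge\frac12\Bigl\lfloor\frac{L_0}{4\epsilon}\Bigr\rfloor^{d}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
In each family, $F(\one)$ will be the same for all instances, and $F$ will equal $F(\one)$ outside a closed set $A$ that depends on the instance. Suppose that, for a random instance, each fixed table lies in $A$ with probability at most $\alpha$. Fix the random choices of the method and run it on the constant function $F(\one)$. This determines $N+1$ tables, including the output. If none lies in $A$, the run on the actual instance is the same and yields no improvement. Hence, the probability of an improvement is at most $(N+1)\alpha$ on average, and therefore on some instance.

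a) For $\sigma\in\{-1,1\}^d$, put $a=(\one-\sigma)/(16d)$ and $a'=(\one+\sigma)/(16d)$, and let
\[
U(z)=\max\{0,\ a\cdot z,\ a'\cdot z-\tfrac1{32}\},\qquad W(z)=\max\{0,\ a\cdot z\}.
\]
A gain episode for $U$ and a loss episode for $W/2$ take five days. By Lemma~\ref{lem:episode},
\[
F(\theta)=-\tfrac{97}{32}(1+\mu)-\mu\bigl(U(z)-W(z)\bigr).
\]
We have $U=W$ outside $A=\{\theta:\sigma\cdot z\ge d/4\}$. Draw $\sigma$ uniformly from the vectors with $\one\cdot\sigma\ge0$, which are at least half of all sign vectors. Hoeffding's inequality shows that we can take $\alpha=2e^{-d/32}$. At $z=(\one+\sigma)/2$, we have $W=0$ and $U\ge1/32$. The improvement there is at least $\mu/(97(1+\mu))\ge(1-\beta)/400$.

b) Let $k=\lfloor L_0/(4\epsilon)\rfloor$ and $r=1/(3k)$. Divide $[0,1]^d$ into $k^d$ equal cubes, and let $z^*$ be the center of a uniformly chosen cube. Define
\begin{align*}
W(z)&=\bigl(\one\cdot z-\|z^*\|_\infty+\|z-z^*\|_\infty\bigr)^+,\\
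U(z)&=\bigl(\one\cdot z-\|z^*\|_\infty+\max\{r,\|z-z^*\|_\infty\}\bigr)^+.
\end{align*}
These are hinges of orders $2d$ and $2d+1$. Their slopes have $\ell_1$ norm at most $H$, and their offsets $\|z^*\|_\infty\pm z^*_\tau$ and $\|z^*\|_\infty-r$ lie in $[0,2]$. If $\|z-z^*\|_\infty\ge r$, then $U=W$. Otherwise $z\ge0$, and both expressions in parentheses are nonnegative by the triangle inequality. Thus, $U-W=(r-\|z-z^*\|_\infty)^+$ everywhere.

Use a gain episode for $U/(8H)$ and a loss episode for $W/(16H)$. To each of these small hinges, append the redundant term $0\cdot z-1/8$, so that the constant in \eqref{eq:episode} does not depend on $z^*$. There are $4d+5=4H+1$ days, and
\[
F(\theta)=F(\one)-L_0\bigl(r-\|z-z^*\|_\infty\bigr)^+.
\]
The sets $A=\{\theta:\|z-z^*\|_\infty\le r\}$ are disjoint, so we can take $\alpha=k^{-d}$. Since $L_0r>\epsilon$, every $\epsilon$-optimal table is an improvement, and the bound follows.
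\end{proof}

Note that a grid of $\lceil L_0/\epsilon\rceil^d$ tables contains an $\epsilon$-optimal point of any function on $\Theta$ that is $L_0$-Lipschitz in the maximum norm. The exponent in part b) is therefore optimal. In particular, the stationarity guarantee of \citet{GPP} cannot be replaced by a guarantee of improvement with a number of simulations polynomial in $H$, even for their own storage model.

\subsection{Tuning with known data}
Now suppose that all sample paths, with their probabilities and forecasts, are listed in the input. We use the following consequence of \citet{Has}. There is a constant $\epsilon_0>0$ such that, given a graph with $\ell$ edges and an integer $0\le k\le\ell$, it is NP-hard to distinguish $C^*\le k$ from $C^*\ge k+\epsilon_0\ell$, where $C^*$ is the size of a maximum cut.

\begin{theorem}\label{thm:np}
Fix rational efficiencies, and let $H$ be part of the input. There is a constant $c>0$ such that it is NP-hard to distinguish $\max_\Theta\Delta F=0$ from $\max_\Theta\Delta F\ge c$ for regular instances in each of the following classes:
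\begin{itemize}
\item[a)] perfect forecasts, with $H<T$;
\item[b)] unbiased forecasts, with $H=T$.
\end{itemize}
\end{theorem}
\begin{proof}
Let the graph have vertices $1,\ldots,n$, with $n\ge4$. For $z\in[-1,1]^n$ and an edge $ij$, put
\[
\psi_{ij}(z)=(2z_i-1)^++(2z_j-1)^+-2(z_i+z_j-1)^+.
\]
This quantity vanishes when $z_i$ and $z_j$ lie on the same side of $1/2$, and it is at most one otherwise. It is also at most $z_i^++z_j^+$, and on binary vectors it is the indicator that $ij$ is cut. With sums taken over the edges, define
\[
G(z)=\sum_{ij}\bigl[\psi_{ij}(z)-z_i^+-z_j^+\bigr]+\Bigl(\sum_{ij}(z_i+z_j)-k\Bigr)^+.
\]
Writing $Z=\sum_{ij}(z_i^++z_j^+)$, we obtain
\[
G(z)\le\min\{Z,C^*\}-\min\{Z,k\}\le(C^*-k)^+.
\]
The last bound is attained at $z=0$ if $C^*\le k$, and at the indicator vector of one side of a maximum cut otherwise. Hence, $\max G=(C^*-k)^+$. After splitting its last term into $\ell$ equal parts, $G$ is a sum of $6\ell$ terms $\pm(a\cdot z-b)^+$ with $a\ge0$ and $0\le b\le\|a\|_1\le4$.

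a) Let $H=n+1$. For each positive term, use a gain episode for its hinge divided by $32$. For each negative term, use a loss episode for its hinge divided by $64$. Lemma~\ref{lem:episode} gives $F(\one)-F(\theta)=\mu G(z)/32$ and $0<-F(\one)\le9\ell$. The best improvement is therefore either zero or at least $\mu\epsilon_0/288$.

b) We use days with hours $0,\ldots,n+1$, and take $H=T=2(n+2)$. Period $0$ has no wind and price $(1+\mu)/\beta$. It is followed by the prices of a loss episode with one working day. In this part, $z$ denotes the first $n$ entries of $\one-\theta$.

At the start of the working day, one of the $6\ell$ terms is drawn uniformly and revealed. If it is positive, divide its hinge by $128$ and put $\pi=1/4$. If it is negative, divide its hinge by $1024$ and put $\pi=1$. Let $(a\cdot z-b)^+$ now denote the scaled hinge, so that $\|a\|_1/\pi\le1/8$. The wind in hour $0$ is $h=1-\|a\|_1+b\le1$. In hour $1$, it is revealed whether the wind in hours $1,\ldots,n$ is $a/\pi$, which has probability $\pi$, or zero. There is no other wind, and all forecasts are conditional expectations.

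The horizon contains only one trade, from the first to the last hour of the working day, and $K_t<4$ throughout. By Lemma~\ref{lem:plan}.a, the only purchase is
\[
u=\Bigl(1-h-\sum_{\tau=1}^na_\tau\theta_\tau\Bigr)^+=(a\cdot z-b)^+,
\]
and $h+u\le1$. From the start of the working day on, every plan has at most $5/4$ units available. Parts b) and c) of that lemma show that all energy is held until the last hour of the working day, when up to one unit is sold. The remainder, at most $1/8$, is sold in period $T$. In particular, the instance is regular.

If the wind fails, the stock $h+u$ is sold for $1+\mu$ per unit, and the cost is a constant minus $\mu u$. If the wind arrives, the stock is at least one even without the purchase, and the cost is a constant plus $2\mu u$. The expected cost is thus a constant plus $(3\pi-1)\mu u$. Averaging over the terms gives
\[
F(\one)-F(\theta)=\frac{\mu\,G(z)}{3072\,\ell}.
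\]
At $\theta=\one$ nothing is bought, and $0<-F(\one)\le2$. The best improvement is therefore either zero or at least $c:=\mu\epsilon_0/6144$.

With equally spaced increasing prices, both instances have rational data and can be written down in polynomial time.
\end{proof}

Since $F$ can be evaluated in polynomial time on these instances, it is also NP-hard to find a table with $\Delta F>0$ under the promise that an improvement of $c$ exists. Note that the base model in part a) is a single linear program. The optimal operation of the battery is easy to compute there, and the difficulty comes entirely from restricting the policy to a lookup table.

\section{Conclusion}
For regular instances with one battery, continuity and piecewise linearity are the only general restrictions on the shape of the response surface, even when forecasts are unbiased. A global guarantee for tuning the lookup table is out of reach in the worst case: unconditionally for search with polynomially many simulations, and unless $\mathrm{P}=\mathrm{NP}$ for polynomial-time algorithms that read the data.

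Our instances are designed for these purposes and do not contradict the reported experiments. The hardness results also need a table whose length grows, so they do not apply to a single multiplier. They show that an explanation of the success of lookup tables has to use properties of the wind or the prices beyond unbiasedness. Whether stationary data with Gaussian forecast revisions are enough remains open.

\begin{thebibliography}{99}\small

\bibitem[Dong et~al.(2021)]{DYM}
K.~Dong, J.~Yang and T.~Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. {\it Advances in Neural Information Processing Systems} 34, 2021.

\bibitem[Elmachtoub and Grigas(2022)]{EG}
A.~N. Elmachtoub and P.~Grigas. Smart ``predict, then optimize''. {\it Management Science} 68(1):9--26, 2022.

\bibitem[Ghadimi et~al.(2020)]{GPP}
S.~Ghadimi, R.~T. Perkins and W.~B. Powell. Reinforcement learning via parametric cost function approximation for multistage stochastic programming. arXiv:2001.00831, 2020.

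\bibitem[Ghadimi and Powell(2022)]{GP22}
S.~Ghadimi and W.~B. Powell. Stochastic search for a parametric cost function approximation: Energy storage with rolling forecasts. arXiv:2204.07317, 2022.

\bibitem[H{\aa}stad(2001)]{Has}
J.~H{\aa}stad. Some optimal inapproximability results. {\it Journal of the ACM} 48(4):798--859, 2001.

\bibitem[Heath and Jackson(1994)]{HJ}
D.~C. Heath and P.~L. Jackson. Modeling the evolution of demand forecasts with application to safety stock analysis in production/distribution systems. {\it IIE Transactions} 26(3):17--30, 1994.

\bibitem[Hempel et~al.(2013)]{HGL}
A.~B. Hempel, P.~J. Goulart and J.~Lygeros. Every continuous piecewise affine function can be obtained by solving a parametric linear program. {\it European Control Conference}, 2013.

\bibitem[Nemirovski and Yudin(1983)]{NY}
A.~S. Nemirovski and D.~B. Yudin. {\it Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

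\bibitem[Perkins and Powell(2017)]{PP17}
R.~T. Perkins and W.~B. Powell. Stochastic optimization with parametric cost function approximations. arXiv:1703.04644, 2017.

\bibitem[Powell and Ghadimi(2022)]{PG22}
W.~B. Powell and S.~Ghadimi. The parametric cost function approximation: A new approach for multistage stochastic programming. arXiv:2201.00258, 2022.

\bibitem[Prat et~al.(2024)]{Prat}
E.~Prat, R.~M. Lusby, J.~M. Morales, S.~Pineda and P.~Pinson. How long is long enough? Finite-horizon approximation of energy storage scheduling problems. arXiv:2411.17463, 2024.

\bibitem[Svitkina and Fleischer(2011)]{SF}
Z.~Svitkina and L.~Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. {\it SIAM Journal on Computing} 40(6):1715--1737, 2011.

\bibitem[Wang and Sun(2005)]{WS}
S.~Wang and X.~Sun. Generalization of hinging hyperplanes. {\it IEEE Transactions on Information Theory} 51(12):4425--4431, 2005.

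\end{thebibliography}

\end{document}
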